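# Sharp Sample Bounds for the Capacity Allocation Problem with Monotonic Fares

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we determine how many demand samples are needed to solve the capacity allocation problem to a prescribed relative accuracy. There are $M+1$ fare classes with independent demands, lower fares book first, and $\rho$ is the ratio of the highest fare to the lowest. We show that

$$\left(\frac{2(\rho-1)}{\alpha^2}+\frac{6\rho}{\alpha}\right)\ln\frac{15}{\gamma}$$

uncensored independent samples suffice to compute protection levels that, with probability at least $1-\gamma$, earn at least $1-\alpha$ times the optimal expected revenue. The guarantee holds for arbitrary demand distributions and for all capacities simultaneously, and it does not involve $M$.

For every fare vector with $\rho>1$, the leading term is best possible as $\alpha,\gamma\to0$, *including the constant 2*. This applies to rules that set protection levels without using the capacity, and to rules that use the capacity but protect whole seats. A rule that uses the capacity and may divide seats can asymptotically save at most a factor of four. For fares that arrive in an arbitrary order, we prove a bound of order $\rho\alpha^{-2}\ln(3/\gamma)$ at each fixed capacity.

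The problem goes back to Littlewood [7]. Brumelle and McGill [1] characterized optimal protection levels by fill event probabilities, and Robinson [9] proposed solving their conditions by Monte Carlo integration. Van Ryzin and McGill [12] and Huh and Rusmevichientong [2] gave adaptive algorithms for unknown distributions. The closest work is that of Lee, Huh and Levi [5], who obtained the same relative guarantee with

$$\mathcal O\left(\rho^4\,\frac{M^3\log(M/\gamma)}{\alpha^2}\right)$$

samples. For the ten fares $10,9,\ldots,1$ and $\alpha=\gamma=0.05$, their explicit bound is about $8.6\times10^9$, while ours is below $48{,}000$.

Bounds independent of the horizon have since been proved for *additive* error in related models. Jin, Kesselheim, Ma and Singla [3] treat welfare maximization with a single item, and Xie, Ma and Xin [14] treat base-stock policies. An additive bound on the scale of the highest fare times the capacity would not give our guarantee, because the optimal revenue can be arbitrarily small on that scale. Even on flights that always fill, it would lead to $\rho^2$ in place of $\rho$.

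Our analysis has two steps. First, we read the conditions of [1] in reverse: a monotonic policy is exactly optimal for certain *implied fares*, and its worst-case performance is an explicit function of them. Second, we use one set of samples for all classes, whereas [5] draws a fresh set for each. The implied fares of the resulting policy then have a joint law that does not depend on the demand distributions.

The algorithm is Robinson's method (see also [10, Chapter 2]) with a particular choice of ranks and tie-breaking. The distributional fact behind the second step is the theorem on statistically equivalent blocks of Wald [13] and Tukey [11]. Rank-based calibration of nested thresholds also appears in recent work on conformal prediction [6, 15]. Our contribution is to connect this exact law to revenue and derive matching sample bounds.

## 2 The Capacity Allocation Problem

A flight has capacity $x_0$. Class $k\in\{1,\ldots,M+1\}$ pays fare $f_k>0$ and has demand $D_k\ge0$, and the classes arrive in the order $M+1,\ldots,1$. The demands are independent and may be continuous, discrete or mixed. Except in Section 6, the fares are monotonic, $f_1\ge\cdots\ge f_{M+1}$, so that $\rho=f_1/f_{M+1}$. We write $S_k=D_1+\cdots+D_k$ and $S_0=0$.

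Under protection levels $\mathbf p=(p_0,\ldots,p_M)$ with $p_0=0$, class $k$ receives $\min\{D_k,(x-p_{k-1})^+\}$ seats when $x$ remain. The policy is *monotonic* if $p_0\le\cdots\le p_M$. Let $W(\mathbf p,x)$ be its expected revenue from capacity $x$, and let $W^*(x)$ be the optimal expected revenue over all nonanticipating policies. Then $W^*=V_{M+1}$, where $V_0=0$ and

$$V_k(x)=\mathbb E\max_{0\le u\le\min\{D_k,x\}}\{f_ku+V_{k-1}(x-u)\}.$$

We recall the standard structure of this recursion, which holds for any order of the fares. Let $v_k$ be the right derivative of $V_k$. Put $\phi_k(y)=(f_k-v_{k-1}(y))^+$ for $y\ge0$ and $\phi_k(y)=0$ for $y<0$. If $V_{k-1}$ is concave and nondecreasing, then $\phi_k$ is nondecreasing with values in $[0,f_k]$, and

$$\max_{0\le u\le\min\{d,x\}}\{f_ku+V_{k-1}(x-u)\}=V_{k-1}(x)+\int_0^x\big(\phi_k(y)-\phi_k(y-d)\big)\,dy.\tag{1}$$

It follows that

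$$v_k(y)=\max\{f_k,v_{k-1}(y)\}-\mathbb E\,\phi_k(y-D_k).\tag{2}$$

This function is nonincreasing and at least $v_{k-1}$, so by induction every $V_k$ is concave and nondecreasing. The maximum in (1) is attained by any protection level $p_{k-1}$ such that $v_{k-1}\ge f_k$ on $[0,p_{k-1})$ and $v_{k-1}\le f_k$ on $[p_{k-1},\infty)$.

The decision maker knows the fares and has $N$ independent samples of $\mathbf D=(D_1,\ldots,D_{M+1})$. A *rule* maps these data, possibly at random, to protection levels. It is *$(\alpha,\gamma)$-accurate* if, for all demand distributions and every $x_0$,

$$\Pr\big(W(\hat{\mathbf p},x_0)\ge(1-\alpha)W^*(x_0)\big)\ge1-\gamma.$$

Like the algorithm of [5], a rule does not use $x_0$. We also consider two variants in which it may. In the *whole-seat variant*, capacity, demands and protection levels are integers. In the *divisible variant*, the rule may output any policy. Our upper bounds hold in all three settings.

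## 3 Monotonic Policies and Their Implied Fares

To allow for atoms, we let fill events break ties. Let $\xi$ be uniform on $(0,1)$ and independent of $\mathbf D$. Events $A_0,\ldots,A_M$ are *fill events* for $\mathbf p$ if $A_0$ is the whole space, $A_k$ is determined by $(\xi,D_1,\ldots,D_k)$, and

$$A_{k-1}\cap\{S_k>p_k\}\subseteq A_k\subseteq A_{k-1}\cap\{S_k\ge p_k\},\qquad k=1,\ldots,M.$$

The usual events $\{S_1>p_1,\ldots,S_k>p_k\}$ are one such choice. The associated *implied fares* are

$$g_k=f_1\Pr(A_{k-1}),\qquad k=1,\ldots,M+1.$$

**Theorem 1.** *Let $\mathbf p$ be monotonic, with positive implied fares $g_1,\ldots,g_{M+1}$. Then, for every $x\ge0$,*

$$W(\mathbf p,x)\ge\frac{\min_k g_k/f_k}{\max_k g_k/f_k}\;W^*(x).$$

*For every sequence $f_1=g_1\ge\cdots\ge g_{M+1}>0$, this ratio is attained by some demand distribution, capacity and monotonic policy with these implied fares.*

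*Proof.* Normalize $f_1=1$. We first show that $\mathbf p$ is optimal for the fares $g$. This is the condition of [1], which we verify in the presence of ties. Let $v_k$ and $\phi_k$ refer to the recursion with fares $g$. We claim that, for $k=0,\ldots,M$,

$$v_k(y)\ge g_{k+1}\quad(0\le y<p_k),\qquad v_k(y)=\Pr(A_k,\,S_k>y)\le g_{k+1}\quad(y\ge p_k).\tag{3}$$

This is clear for $k=0$. If it holds for $k-1$, then $\phi_k(z)=\Pr(A_{k-1},S_{k-1}\le z)$ for all real $z$, both sides being zero when $z<p_{k-1}$. Since $D_k$ is independent of $(A_{k-1},S_{k-1})$, equation (2) gives

$$v_k(y)=\max\{g_k,v_{k-1}(y)\}-\Pr(A_{k-1},S_k\le y)\ge\Pr(A_{k-1},S_k>y),$$

with equality for $y\ge p_{k-1}$. The last event contains $A_k$ when $y<p_k$, and it equals $A_k\cap\{S_k>y\}$ when $y\ge p_k$. As $p_k\ge p_{k-1}$, this proves (3), and hence optimality.

Let $a$ and $b$ be the minimum and maximum of $g_k/f_k$, and let $W^g$ denote revenue at the fares $g$. Every policy satisfies $aW\le W^g\le bW$. If $\mathbf p^*$ is optimal for the true fares, then

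$$bW(\mathbf p,x)\ge W^g(\mathbf p,x)\ge W^g(\mathbf p^*,x)\ge aW^*(x).$$

For tightness we may assume $a<b$. Let $i<j$ be indices at which the two extremes occur. Take $x=1$ and $D_j=1$, let $D_i$ be Bernoulli with mean $g_j/g_i$, and let all other demands be zero. Using $\xi$, choose nested events with $\Pr(A_k)=g_{k+1}$ such that $A_k$ depends only on $\xi$ for $k<i$ and $A_{j-1}=A_{i-1}\cap\{D_i=1\}$. Set $p_k=0$ for $k<j-1$ and $p_k=2$ for $k\ge j$.

These are fill events both for $p_{j-1}=0$ and for $p_{j-1}=1$. The two policies earn $f_j$ and $f_ig_j/g_i$, respectively. One of these numbers is $a/b$ times the other, so the worse policy attains the bound. ∎

Lee, Huh and Levi call a policy $\varepsilon$-backward accurate when its usual fill events satisfy $|g_k-f_k|\le\varepsilon f_1$ for all $k$. For a monotonic policy of this kind with $\varepsilon\rho<1$, Theorem 1 bounds the relative loss by $2\varepsilon\rho/(1+\varepsilon\rho)$. This improves their Theorem 1 by a factor of at least $Mf_1/f_M$.

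## 4 Sampling-based Algorithm with Distribution-free Implied Fares

Let $\mathbf d^1,\ldots,\mathbf d^N$ be the samples, and attach an independent uniform label $\xi^i$ to each. Define

$$m_k=\left\lceil(N+1)\frac{f_{k+1}}{f_1}\right\rceil,\qquad k=0,\ldots,M.$$

Initially all $N=m_0-1$ samples are active and $\hat p_0=0$. For $k=1,\ldots,M$, the algorithm performs three steps.

1. Order the active samples lexicographically by the key $(d^i_1+\cdots+d^i_k,\ \xi^i)$.
2. Discard the $m_{k-1}-m_k$ smallest, leaving $m_k-1$ active.
3. Let $(\hat p_k,\theta_k)$ be the largest key just discarded. If none was discarded, set $\hat p_k=\hat p_{k-1}$.

The output is monotonic because demands are nonnegative, and it is integral when the demands are. For a fresh pair $(\mathbf D,\xi)$, put

$$A_k=A_{k-1}\cap\{(S_k,\xi)>(\hat p_k,\theta_k)\},$$

or $A_k=A_{k-1}$ if iteration $k$ discards nothing. Given the data, these are fill events for $\hat{\mathbf p}$. In the second case this holds because $S_k\ge\hat p_{k-1}$ on $A_{k-1}$. Let $\hat g_k$ be the resulting implied fares, which are functions of the data.

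**Theorem 2.** *Let $E_1,\ldots,E_N$ be independent exponential variables with mean one. For every demand distribution,*

$$\left(\ln\frac{f_1}{\hat g_{k+1}}\right)_{k=0}^{M}\ \overset{d}{=}\ \left(\sum_{l=m_k}^{N}\frac{E_l}{l}\right)_{k=0}^{M}.$$

*Proof.* We follow the argument of Wald and Tukey. Let $Q$ be the law of $(\mathbf D,\xi)$, and discard the samples one at a time. Each discard also removes from the sample space all points whose current key is at most that of the discarded sample. Let $B$ be the set remaining when $l$ samples are active. We show inductively that, given the discards so far, the active samples are independent with law $Q(\cdot\mid B)$.

This holds at the start. The key used for the next discard depends only on $l$, and the labels make ties impossible almost surely. Condition on the index and value of the sample with the smallest key. The other $l-1$ samples are then independent with law $Q(\cdot\mid B')$, where $B'$ is the new remaining set. This completes the induction.

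Given the earlier discards, the $j$-th moment of $Q(B')/Q(B)$ is the probability that the smallest of $l+j$ independent keys is among the first $l$. This equals $l/(l+j)$, which is the $j$-th moment of $e^{-E_l/l}$. Moments determine a law on $[0,1]$, so the successive ratios are independent and distributed as $e^{-E_l/l}$. Finally, $\hat g_{k+1}/f_1$ is the product of the ratios for $l=N,\ldots,m_k$. ∎

Theorems 1 and 2 reduce the revenue loss to the range of a single random walk. Additional fare classes only inspect this walk at more points. This gives our main result.

**Theorem 3.** *Suppose that the fares are monotonic and the demands independent. Let $\alpha,\gamma\in(0,1)$ and*

$$N+1\ge\left(\frac{2(\rho-1)}{\alpha^2}+\frac{6\rho}{\alpha}\right)\ln\frac{15}{\gamma}.$$

*With probability at least $1-\gamma$, the output of the algorithm satisfies $W(\hat{\mathbf p},x)\ge(1-\alpha)W^*(x)$ for all $x\ge0$ simultaneously.*

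*Proof.* Write $m=m_M$ and $\delta=\rho/(N+1)$, so that $1/m\le\delta$. For an interval $J\subseteq\{m,\ldots,N\}$, put $Y_J=\sum_{l\in J}(E_l-1)/l$. Let $Y$ be the sum over the whole range.

*Rounding.* We have

$$\ln\frac{f_1}{f_{k+1}}-\sum_{l=m_k}^N\frac1l=\ln\frac{m_kf_1}{(N+1)f_{k+1}}-\sum_{l=m_k}^N\left(\frac1l-\ln\Big(1+\frac1l\Big)\right).$$

The first term on the right lies in $[0,\delta]$. So does the sum, since its $l$-th term lies in $[0,\frac1l-\frac1{l+1}]$. In the representation of Theorem 2, therefore,

$$\max_k\ln\frac{\hat g_k}{f_k}-\min_k\ln\frac{\hat g_k}{f_k}\le\max_J|Y_J|+2\delta.\tag{4}$$

*Reduction to the endpoint.* A real random variable with a log-concave density is at least its mean with probability at least $1/e$ [8, Lemma 5.4]. Convolution preserves log-concavity, so $\Pr(Y_J\ge0)\ge1/e$ and $\Pr(Y_J\le0)\ge1/e$ for every $J$.

Fix $s\ge0$. We apply Ottaviani's stopping argument twice. Reveal $E_m,E_{m+1},\ldots$ until some revealed interval first has sum above $s$. If this happens, the unrevealed terms have a nonnegative sum with conditional probability at least $1/e$. Hence

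$$\Pr\big(\max_JY_J>s\big)\le e\Pr\big(\max_{J\ni N}Y_J>s\big).$$

Revealing $E_N,E_{N-1},\ldots$ in the same way bounds the probability on the right by $e\Pr(Y>s)$. The same reasoning applies to $-Y_J$. By Theorem 1, inequality (4) and $e^{-\alpha}\ge1-\alpha$, whenever $\alpha\ge2\delta$ we obtain

$$\Pr\big(W(\hat{\mathbf p},x)<(1-\alpha)W^*(x)\text{ for some }x\big)\le e^2\Pr\big(|Y|>\alpha-2\delta\big).\tag{5}$$

*The tail of $Y$.* Its variance is

$$\sigma^2=\sum_{l=m}^N\frac1{l^2}\le\Big(1+\frac1m\Big)\Big(\frac1m-\frac1{N+1}\Big)\le\frac{\rho-1}{N+1}+\delta^2.$$

Each $2E_l$ is chi-squared with two degrees of freedom. The inequality of Laurent and Massart [4, Lemma 1] therefore says that, for weights $w_l\ge0$ and $t>0$,

$$\Pr\Big(\Big|\sum_l w_l(E_l-1)\Big|>\sqrt{2t\textstyle\sum_l w_l^2}+t\max_lw_l\Big)\le2e^{-t}.$$

Take $w_l=1/l$ and $t=\ln(15/\gamma)>2$. Outside an event of probability $2\gamma/15$,

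$$|Y|+2\delta\le\sigma\sqrt{2t}+(t+2)\delta\le\sqrt{\frac{2t(\rho-1)}{N+1}}+3t\delta.$$

The hypothesis on $N$ states that $2t(\rho-1)/(N+1)\le\alpha^2-6\alpha t\delta$. It follows that $\alpha\ge6t\delta$ and that the square root is at most $\alpha-3t\delta$. The right side of (5) is thus at most $2e^2\gamma/15<\gamma$. ∎

## 5 A Matching Lower Bound

We now show that a single pair of classes already requires this many samples.

**Theorem 4.** *Fix monotonic fares and a class $i$ with $r=f_i/f_{M+1}>1$. Let $0<\alpha<(r-1)/(2r)$ and $0<\gamma<1/4$. If an $(\alpha,\gamma)$-accurate rule uses $N$ observations of class $i$, and any number of observations of the other classes, then*

$$N\ge(r-1)\left(\frac1\alpha-\frac{2r}{r-1}\right)^2\left(\sqrt{2\ln\frac1{4\gamma}+3}-\sqrt3\right)^2.$$

*The same holds in the whole-seat variant. In the divisible variant it holds with $\alpha$ replaced by $2\alpha$, both in the bound and in the restriction on $\alpha$.*

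*Proof.* Put $q=1/r$, and choose $\eta$ with $\alpha/(1-\alpha)<\eta<1-q$. Let $D_{M+1}=1$, let $D_i$ be Bernoulli with mean $a\in\{a_-,a_+\}$, where $a_\pm=q(1\pm\eta)$, and let all other demands be zero. Write $P_a$ for the joint law of the data and the rule's randomness.

For $x_0\le1$, the optimal revenue is $x_0f_i\max\{q,a\}$. A policy that sells an expected fraction $s$ of the capacity to class $M+1$ earns at most $x_0f_i(sq+(1-s)a)$.

Let $B=\{\hat p_M=0\}$. On $B$ we have $s=1$, so under $a_+$ the revenue ratio is $1/(1+\eta)<1-\alpha$. On $\{\hat p_M\ge x_0\}$ we have $s=0$, so under $a_-$ the ratio is at most $1-\eta<1-\alpha$. Letting $x_0\downarrow0$, or taking $x_0=1$ in the whole-seat variant, we find that accuracy requires

$$P_{a_+}(B)\le\gamma,\qquad P_{a_-}(B^c)\le\gamma.\tag{6}$$

In the divisible variant, take $x_0=1$ and $B=\{s\ge1/2\}$. The two relative losses are then at least $\eta/(2(1+\eta))$ and $\eta/2$. Hence (6) holds when $\eta>2\alpha/(1-2\alpha)$.

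It remains to make a standard change of measure. One of $B$ and $B^c$, call it $C$, has $P_q(C)\ge1/2$. Choose $a\in\{a_-,a_+\}$ with $P_a(C)\le\gamma$. Put

$$\kappa=\frac{\eta}{1-q},\qquad u=\frac{\eta}{1-\kappa}\sqrt{\frac N{r-1}},\qquad\Lambda=\ln\frac{dP_q}{dP_a}.$$

For $z\in[a_-,a_+]$ we have $z(1-z)\ge(1-\kappa)q(1-q)$. Under $P_q$, therefore,

$$\mathbb E\Lambda=N\int_q^a\frac{z-q}{z(1-z)}\,dz\le\frac{u^2}2,\qquad\operatorname{Var}\Lambda=Nq(1-q)\left(\int_q^a\frac{dz}{z(1-z)}\right)^2\le u^2.$$

Cantelli's inequality gives $P_q(\Lambda>u^2/2+\sqrt3u)\le1/4$. Consequently,

$$\gamma\ge P_a(C)\ge\tfrac14\exp\big(-u^2/2-\sqrt3u\big),$$

so $u\ge\sqrt{2\ln(1/(4\gamma))+3}-\sqrt3$. Since $N=(r-1)\big(\frac1\eta-\frac r{r-1}\big)^2u^2$, the result follows on letting $\eta$ decrease to its lower limit. ∎

Let $N^*(\alpha,\gamma)$ be the least number of samples for which an $(\alpha,\gamma)$-accurate rule exists. Let $\bar\Phi$ be the standard normal tail function, and define $z_\gamma$ by $\bar\Phi(z_\gamma)=\gamma$.

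**Corollary 5.** *For monotonic fares with $\rho>1$, the following hold for rules that do not use the capacity, and also in the whole-seat variant.*

*(a) If $\alpha\le(\rho-1)/(4\rho)$ and $\gamma\le1/5$, then $N^*=\Theta\big((\rho-1)\alpha^{-2}\ln(1/\gamma)\big)$, with absolute constants.*

*(b) As $\gamma\to0$ and $\alpha\rho/(\rho-1)\to0$, uniformly in $M$ and the fares,*

$$N^*=(2+o(1))\,\frac{\rho-1}{\alpha^2}\,\ln\frac1\gamma.$$

*(c) For fixed fares and fixed $\gamma<1/2$,*

$$z_\gamma^2\le\liminf_{\alpha\to0}\frac{\alpha^2N^*}{\rho-1}\le\limsup_{\alpha\to0}\frac{\alpha^2N^*}{\rho-1}\le z_{\gamma/15}^2.$$

*Proof.* Parts (a) and (b) follow from Theorem 3 and from Theorem 4 with $i=1$.

For (c), fix $u>0$ and let $N\sim u^2(\rho-1)/\alpha^2$. In the proof of Theorem 3 we then have $N\sigma^2\to\rho-1$ and $\delta=\mathcal O(\alpha^2)$. By Lyapunov's central limit theorem, the right side of (5) tends to $2e^2\bar\Phi(u)$. This is below $\gamma$ when $u=z_{\gamma/15}$.

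Conversely, use (6) with $i=1$ and $\eta=\alpha/(1-2\alpha)$. By the Neyman–Pearson lemma, the sum of the two error probabilities is minimized by a threshold test on the number $K$ of unit demands observed in class 1. Under $a_\pm$, the variable $(K-Nq)/\sqrt{Nq(1-q)}$ converges in law to a normal variable with mean $\pm u$ and variance one. The minimal sum therefore tends to $2\bar\Phi(u)$. If $u<z_\gamma$, then for small $\alpha$ no rule with $N$ or fewer samples is accurate. ∎

Both ends of (c) equal $2\ln(1/\gamma)-\ln\ln(1/\gamma)+\mathcal O(1)$ as $\gamma\to0$, so the second-order terms agree as well.

The algorithm is also economical class by class. It reads the demand of class $i$ on fewer than $(N+1)f_i/f_1$ samples. For all classes with $f_i\ge2f_{M+1}$ at once, this is within a factor $2+o(1)$ of the lower bound displayed in Theorem 4 as $\alpha,\gamma\to0$.

## 6 Conclusion and Extensions

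Under monotonic fares, and in the settings of Corollary 5, a problem with many classes needs asymptotically the same number of samples as the two-class problem formed by its extreme fares. We close by showing that a bound linear in $\rho$ and independent of $M$ survives when the fares arrive in any order, as in [9].

The exact law of Theorem 2 is not available in this case. Instead, we solve the recursion of Section 2 with each demand distribution replaced by its empirical distribution. Denote the resulting functions by $\hat V_k$, $\hat v_k$ and $\hat\phi_k$, and set $\hat p_k=\inf\{y\ge0:\hat v_k(y)\le f_{k+1}\}$. The proof adapts the single-item martingale argument of [3] to each seat. It then restricts attention to seats that either the learned or the optimal policy might protect, which yields a relative guarantee.

**Theorem 6.** *Let the demands be independent and the fares positive, in any order, with $\rho=\max_kf_k/\min_kf_k$. Fix $x_0$ and $\alpha,\gamma\in(0,1)$. If $N\ge288\rho\alpha^{-2}\ln(3/\gamma)$, then these protection levels satisfy $W(\hat{\mathbf p},x_0)\ge(1-\alpha)W^*(x_0)$ with probability at least $1-\gamma$.*

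*Proof.* Normalize $\max_kf_k=1$. Write $n=M+1$ and $w=W^*(x_0)$, which we may assume is positive, and let $L=\min\{x_0,2\rho w\}$.

The function $\Delta_k(y,d)=\hat\phi_k(y)-\hat\phi_k(y-d)$ takes values in $[0,1]$ and depends only on the samples of classes $1,\ldots,k-1$. By (1), its average over the samples $d$ of class $k$ is $\hat v_k(y)-\hat v_{k-1}(y)$. Let $c_k(y)$ be its mean under the true law of $D_k$, and define

$$C_j=\sum_{k\le j}c_k,\qquad Z_j=C_j-\hat v_j,\qquad I=\int_0^L\max_{0\le j\le n}|Z_j(y)|\,dy.$$

*Revenue in terms of $Z$.* Fix the data and run any policy on fresh demands from capacity $x$. Let $X_k$ be the capacity remaining when class $k$ arrives, and let $X_0$ be the capacity left at the end. By (1),

$$\mathbb E\big[f_k(X_k-X_{k-1})+\hat V_{k-1}(X_{k-1})-\hat V_k(X_k)\big]\le\mathbb E\int_0^{X_k}\big(Z_k(y)-Z_{k-1}(y)\big)\,dy.$$

For $y<x$, put $J(y)=\min\{k\ge1:X_k>y\}-1$. Summing over $k$ shows that the expected revenue is at most

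$$\hat V_n(x)+\int_0^x\mathbb E\big[Z_n(y)-Z_{J(y)}(y)\big]\,dy,\tag{7}$$

with equality for $\hat{\mathbf p}$. In particular,

$$\hat V_n(L)\le W(\hat{\mathbf p},L)+2I\le w+2I.\tag{8}$$

*Bounding $I$.* Let $\lambda=\alpha/6$. For $\Delta\in[0,1]$ and real $s$ we have $e^{s\Delta}\le1+(e^s-1)\Delta$. Hence, for fixed $y$ and $s=\pm\lambda$,

$$\exp\big(N[s\hat v_j(y)-(e^s-1)C_j(y)]\big),\qquad j=0,\ldots,n,$$

is a supermartingale starting at one. Let $T(y)\ge0$ be the maximum of the exponent over $j$ and both signs. Ville's inequality gives $\Pr(T(y)>t)\le2e^{-t}$, and so $\mathbb Ee^{T(y)/2}\le3$. By the inequalities of Jensen and Markov, with probability at least $1-\gamma$,

$$\frac1L\int_0^LT(y)\,dy\le2\ln\frac3\gamma.$$

We work on this event. The bounds $\lambda\le e^\lambda-1\le\lambda/(1-\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, applied to the definition of $T$, give

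$$|Z_j(y)|\le\lambda\hat v_n(y)+\frac{2T(y)}{N\lambda}.$$

Integrating, and using (8) and the assumption on $N$, we obtain

$$I\le\lambda(w+2I)+\frac{8\rho w\ln(3/\gamma)}{N\lambda}\le2\lambda w+2\lambda I.$$

Thus $I\le3\lambda w=\alpha w/2$.

*Seats above $L$.* Let $p_k^*=\inf\{y\ge0:v_k(y)\le f_{k+1}\}$ be the optimal levels, and suppose that $L<x_0$. By concavity and (8), for every $k$,

$$L\hat v_k(L)\le\hat V_n(L)<2w=L/\rho.$$

Likewise $Lv_k(L)\le w<L/\rho$. Every fare is at least $1/\rho$, so all levels in $\hat{\mathbf p}$ and $\mathbf p^*$ are at most $L$. Both policies therefore accept all demand until the capacity falls to $L$, and on the same demands they have the same $J(y)$ for $y\ge L$.

Apply (7) at $x=x_0$ to both policies and subtract. Whether or not $L<x_0$, only the range $y<L$ contributes. Hence $w-W(\hat{\mathbf p},x_0)\le2I\le\alpha w$. ∎

For $\rho\ge2$, $\alpha\le1/8$ and $\gamma\le1/5$, Corollary 5(a) shows that the order in Theorem 6 is optimal in the worst case over arrival orders. Two constants remain undetermined. We have not found the leading constant for non-monotonic fares, and for monotonic fares in the divisible variant we have shown only that it lies between $1/2$ and $2$.
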